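\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\V}{\mathcal{V}}
\newcommand{\vr}{\mathcal{V}_R}
\newcommand{\vc}{\mathcal{V}_C}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof of the Approximation Ratio\\ for Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A biclustering cuts a matrix into nearly constant blocks by partitioning
both its rows and its columns. Puolam\"aki, Hanhij\"arvi and Garriga showed
that choosing the two partitions separately loses a factor of at most
$1+\sqrt2$ for 0--1 valued matrices under $L_1$-norm, and at most $2$ for
real valued matrices under $L_2$-norm. We give a short, self-contained proof
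of their theorem. The constant $1+\sqrt2$ comes from two applications of the
triangle inequality and one line of algebra, with no rearrangement of
entries, case analysis or optimization problem. We also observe that the
$L_1$ guarantee extends to all real valued matrices.
\end{abstract}

\section{Introduction}

One-way clustering, as in the $K$-means and $K$-median problems, groups the
rows of a matrix so that each group is well described by a single vector.
In {\em biclustering} the columns are grouped too, and each block formed by
a row group and a column group is to be described by a single number. The
quality of a row partition then depends on the column partition, and
conversely.

Puolam\"aki, Hanhij\"arvi and Garriga \cite{PHG} proved that little is lost
by ignoring this dependence and solving two one-way problems. Their proof
reduces to an inequality for a single block. For $L_2$-norm that inequality
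is a standard fact about variances, so the difficulty lies in $L_1$-norm.
There they divide a 0--1 valued block into four parts and swap entries
between the parts until no improving swap is left. They then sort the
resulting configurations into three families and maximize a ratio in six
constrained variables over these families. The maximizers are reported
without a derivation.

The purpose of this paper is to replace all of these steps with a direct
argument. Every entry deviates by some amount from the median of its row,
and by some amount from the median of its column. Adding the two deviations
gives one lower bound on the one-way costs, and subtracting them gives
another. The ratio $1+\sqrt2$ follows from the two bounds by completing a
square. The whole computation is Equations
(\ref{eq:add})--(\ref{eq:square}).

\subsection{Related work}

Biclustering, also called co-clustering, goes back to Hartigan
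\cite{Hartigan}; its uses in biology are surveyed in \cite{Madeira}.
Anagnostopoulos, Dasgupta and Kumar \cite{ADK} analyzed the same scheme as
\cite{PHG}. They obtained the same guarantee for $L_2$-norm, and a ratio of
$3$ for real valued matrices under $L_p$-norms. Jegelka, Sra and Banerjee
\cite{JSB} extended that analysis to tensors, separable metrics and Bregman
divergences. Neither work reaches $1+\sqrt2$ for $L_1$-norm, and the proof
in \cite{PHG} is the only earlier one of this ratio that we know.

Several of our ingredients are borrowed. The notation and the reduction to
one block (Lemma~\ref{lem:block}, proved again below) are from \cite{PHG},
which also works with the fractions of rows and columns in which 1's are in
the majority. Comparing row centers with column centers through the triangle
inequality, as in the first step of Equation (\ref{eq:subtract}), is an idea
used in \cite{ADK,JSB}. The $L_2$ argument is the usual proof of the
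Efron--Stein inequality \cite{ES} for two variables. It is close to the
arguments in \cite{PHG,ADK} and is included for completeness. Our
contribution is the $L_1$ argument, in which the pair of bounds
(\ref{eq:add}) and (\ref{eq:subtract}) yields the exact constant.

\section{Definitions}

Let $X$ be an $N\times M$ matrix whose rows are to be partitioned into $K_r$
clusters and whose columns into $K_c$ clusters. The submatrix with row set
$R$ and column set $C$ is written $X(R,C)$ and called a {\em bicluster}.

Put $p=1$ for $L_1$-norm and $p=2$ for $L_2$-norm. The cost of a matrix or
vector $Y$ is
\[
\V(Y)=\min_{z\in\mathbb{R}}\sum_{y\in Y}|y-z|^p,
\]
where the sum runs over all entries. A minimizing $z$ is a {\em center} of
$Y$: any median if $p=1$, and the mean if $p=2$. Let $\vr(Y)$ be the sum of
the costs of the columns of $Y$, which is the one-way cost of putting all
rows of $Y$ in one cluster. Symmetrically, let $\vc(Y)$ be the sum of the
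costs of the rows of $Y$.

The scheme chooses a partition $\cR$ of the rows into $K_r$ clusters and a
partition $\cC$ of the columns into $K_c$ clusters that minimize,
respectively, the one-way costs
\begin{equation}
L_R=\sum_{R\in\cR}\sum_{j=1}^M\V(X(R,j))
\quad\text{and}\quad
L_C=\sum_{C\in\cC}\sum_{i=1}^N\V(X(i,C)).
\label{eq:oneway}
\end{equation}
Ties are broken arbitrarily. The resulting biclustering has cost
\begin{equation}
L=\sum_{R\in\cR}\sum_{C\in\cC}\V(X(R,C)).
\label{eq:cost}
\end{equation}
We write $L^*$ for the minimum of (\ref{eq:cost}) over all pairs of
partitions with these numbers of clusters, and $(\cR^*,\cC^*)$ for a pair
attaining it.

\section{Approximation ratio}

We prove the theorem of \cite{PHG} with its original constants.

\begin{thm}
\label{thm:main}
Under $L_1$-norm, $L\le(1+\sqrt2)L^*$ for every $X\in\{0,1\}^{N\times M}$.
Under $L_2$-norm, $L\le 2L^*$ for every $X\in\mathbb{R}^{N\times M}$.
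\end{thm}

It is enough to look at one bicluster at a time.

\begin{lem}
\label{lem:block}
If every bicluster $Y$ of $X$ satisfies
\begin{equation}
2\V(Y)\le\alpha\bigl(\vr(Y)+\vc(Y)\bigr)
\label{eq:block}
\end{equation}
with a constant $\alpha>0$, then $L\le\alpha L^*$.
\end{lem}

\begin{proof}
We have $\vr(Y)\le\V(Y)$, because each column of $Y$ is free to use the
center of $Y$. Summing over the biclusters of $(\cR^*,\cC^*)$ shows that the
one-way cost of $\cR^*$ is at most $L^*$. Hence $L_R\le L^*$, and by symmetry
$L_C\le L^*$. Summing (\ref{eq:block}) over the biclusters of $(\cR,\cC)$ now
gives $2L\le\alpha(L_R+L_C)\le2\alpha L^*$.
\end{proof}

Sections \ref{sec:l1} and \ref{sec:l2} verify Equation (\ref{eq:block}) for
the two norms. In both, $Y$ is an $n\times m$ bicluster, $u_i$ is a center
of its $i$th row, and $v_j$ is a center of its $j$th column. We pick $i$ and
$j$ uniformly and independently, and write $y=Y(i,j)$, $u=u_i$ and $v=v_j$.
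Then $u$ and $v$ are independent, and
\[
S:=\frac{\vr(Y)+\vc(Y)}{nm}=\E\bigl(|y-u|^p+|y-v|^p\bigr).
\]

\subsection{$L_1$-norm and 0--1 valued matrix}
\label{sec:l1}

Exchanging the symbols 0 and 1 changes no cost, so we may assume that at
most half of the entries of $Y$ are 1's. Then $0$ is a median of $Y$, and
\[
w:=\frac{2\V(Y)}{nm}=2\,\E y\in[0,1].
\]
We must show that $w\le(1+\sqrt2)S$. Choose the medians $u_i$ and $v_j$ in
$\{0,1\}$ and put $t=\E u+\E v$. The triangle inequality, applied to the sum
and to the difference of $y-u$ and $y-v$, gives
\begin{align}
S&\ge|\E(2y-u-v)|=|w-t|,
\label{eq:add}\\
S&\ge\E|u-v|=t-2\,\E u\,\E v\ge t-t^2/2.
\label{eq:subtract}
\end{align}
The second line uses $|u-v|=u+v-2uv$, the independence of $u$ and $v$, and
$4\,\E u\,\E v\le t^2$. Since $0\le w\le1$, the two bounds imply
\begin{equation}
S^2+2wS\ \ge\ (w-t)^2+w(2t-t^2)\ =\ w^2+(1-w)t^2\ \ge\ w^2.
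\label{eq:square}
\end{equation}
Thus $(S+w)^2\ge2w^2$, so $S\ge(\sqrt2-1)w$, that is, $w\le(1+\sqrt2)S$. By
Lemma~\ref{lem:block}, the first claim of Theorem \ref{thm:main} follows.
\qed

\medskip
We add two remarks, neither of which is needed for the theorem. First, the
constant in Equation (\ref{eq:block}) cannot be lowered, as an extremal
configuration of \cite{PHG} shows. If the 1's of an $n\times n$ matrix form
a $k\times k$ block and $k/n\to1/\sqrt2$, then $w\to1$ and
$S=2k(n-k)/n^2\to\sqrt2-1$.

Second, the standard decomposition into level sets removes the restriction
to 0--1 values. For $\theta\in\mathbb{R}$ let $f_\theta(a)=1$ if $a>\theta$
and $f_\theta(a)=0$ otherwise, so that
$|a-b|=\int|f_\theta(a)-f_\theta(b)|\,d\theta$. Being nondecreasing,
$f_\theta$ maps a median of any real matrix or vector $Z$ to a median of its
entrywise image $f_\theta(Z)$. Therefore
\[
\V(Z)=\int_{-\infty}^{\infty}\V(f_\theta(Z))\,d\theta .
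\]
This applies to a real valued bicluster $Y$ and to each of its rows and
columns. Integrating Equation (\ref{eq:block}) for $f_\theta(Y)$ over
$\theta$ thus gives the same inequality for $Y$. Consequently
$L\le(1+\sqrt2)L^*$ holds under $L_1$-norm for every real valued matrix,
which improves the ratio $3$ of \cite{ADK} for this norm.

\subsection{$L_2$-norm and real valued matrix}
\label{sec:l2}

The centers are now means. Let $\mu=\E y$. The number $u_i-\mu$ is the
average of $Y(i,j)-v_j$ over $j$. The square of an average is at most the
average of the squares, so $\E(u-\mu)^2\le\E(y-v)^2$. Along each row, $y-u$
has mean zero and $u-\mu$ is constant. Hence
\[
\frac{\V(Y)}{nm}=\E(y-\mu)^2=\E(y-u)^2+\E(u-\mu)^2\le S.
\]
This is Equation (\ref{eq:block}) with $\alpha=2$, and Lemma \ref{lem:block}
completes the proof of Theorem \ref{thm:main}. \qed

\section{Conclusions}

The ratio $1+\sqrt2$ can be proved without locating the worst bicluster: two
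elementary bounds, valid for every 0--1 valued bicluster, already force it.
Level sets carry the same ratio over to real valued matrices. If the one-way
problems are solved only within a factor $\beta$, then $L_R$ and $L_C$ are
at most $\beta L^*$ in Lemma \ref{lem:block}, and each guarantee is
multiplied by $\beta$. The constant $1+\sqrt2$ is best possible in the
inequality for one bicluster; we make no claim that the scheme itself
attains it.

\end{document}
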